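# Inverse minimum cost flow problems with hidden costs: how fine must the trial modifications be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cycle cancelling algorithm of Jiang et al. for the inverse minimum cost flow problem under the bottleneck-type weighted Hamming distance never reads the costs. It only tries modifications and inspects negative cycles. Tayyebi and Aman refuted it and replaced it by an algorithm that does read the costs. We ask whether a correct and efficient algorithm of the first kind exists. Suppose that costs and modification bounds are integers, $f$ arcs carry flow strictly between zero and capacity, trial modifications are multiples of $1/k$, and a failed trial reveals the arcs of an arbitrary negative cycle but not its cost. Every feasible instance has an integer optimal solution, yet for $k=1$ a deterministic algorithm needs $2^f$ trials. In general $\exp(\Omega(f/k))$ trials are necessary, and $(\log 4k)^{O(f/k)}$ times a polynomial are sufficient. Polynomial running time is attained for $k\ge 2^{C\sqrt{f\log (f+1)}}$, where $C$ is a constant. Attaining it with $k\le 2^{f^\alpha}$ for some $\alpha<1/2$ would approximate the shortest independent vectors problem in $n$-dimensional lattices within $2^{n^{2\alpha}}n^{O(1)}$ in randomized polynomial time.

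*Keywords:* Minimum cost flow problem; Inverse problem; Hamming distance; Query complexity; Lattice reduction

## 1. Introduction

Consider a network $N(V,A,\mathbf u,\mathbf c)$ with $m$ arcs, capacities $\mathbf u$, costs $\mathbf c$ and supplies $b(i)$. Its minimum cost flow problem is

$$\min\Big\{\mathbf c\cdot\mathbf x:\ \sum_{(i,j)\in A}x_{ij}-\sum_{(j,i)\in A}x_{ji}=b(i)\ \ \forall i\in V,\quad \mathbf 0\le \mathbf x\le \mathbf u\Big\}.\tag{1}$$

In the inverse problem, a feasible flow $\mathbf x^0$ has to be made optimal by changing the costs within given bounds. Under the bottleneck-type weighted Hamming distance, one pays the largest penalty of a changed arc. Jiang, Liu, Wu, and Yao (2010) proposed to pick a negative cycle repeatedly and to change the cost of one of its arcs by the full permitted amount. Tayyebi and Aman (2014) showed that this fails. In their example, an arc that occurs in both directions in the residual network is raised by 10, while their optimal solution raises it by 2. They gave a strongly polynomial algorithm based on shortest path computations.

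The refuted algorithm has a feature that its replacement lacks: it works without knowing $\mathbf c$. A planner could run it by announcing tolls and watching how users want to reroute. In this note, we ask whether this feature can be kept. The answer depends on the number $f$ of arcs with $0<x^0_{ij}<u_{ij}$ and on the smallest unit $1/k$ in which modifications can be announced. For integer data, and with the negative cycles chosen by an adversary, we find two thresholds.

- **Number of trials.** Polynomially many trials are impossible for $k=o(f/\log f)$, and they suffice for $k=\Omega(f\log\log f/\log f)$ (Theorems 3.2 and 4.4). For $k=1$ exponentially many are needed, so no choice of integer step lengths gives an efficient repair of the refuted algorithm that keeps this feature.
- **Running time.** Polynomial time is possible for $k\ge 2^{C\sqrt{f\log (f+1)}}$ (Theorem 5.2). It is impossible for $k\le 2^{f^\alpha}$ with $\alpha<1/2$, unless worst-case lattice problems can be approximated within $2^{n^{2\alpha}}n^{O(1)}$ in randomized polynomial time (Theorem 3.5).

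Problems with hidden input were studied by Bei, Chen, and Zhang (2013). Bhaskar, Ligett, Schulman, and Swamy (2014) and Roth, Ullman, and Wu (2016) induced target flows by tolls when the latencies are unknown and equilibria are observed. Grötschel, Lovász, and Schrijver (1988) and H. Jiang (2022) obtained exact solutions from separation oracles. These methods allow trial points with polynomially many bits. At the other extreme, Basu and Oertel (2017) showed that convex minimization over a box in $\mathbb Z^f$ with integer trial points takes $2^f$ trials, up to polynomial factors. Our results cover the range between these extremes. The origins of the techniques are indicated where they are used.

## 2. Problem definition

Throughout, $\log$ has base 2. Capacities are positive and $\mathbf c$ is an integer vector. Each arc has a penalty $w_{ij}>0$ and integer bounds $p_{ij},q_{ij}\ge0$. Writing $\mathbf y$ for the modification, the inverse problem is

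$$\begin{aligned}&\min\ \max\big(\{0\}\cup\{w_{ij}:y_{ij}\ne0\}\big),\\ &\mathbf x^0\text{ is optimal to (1) for the costs }\mathbf c+\mathbf y,\\ &-\mathbf p\le\mathbf y\le\mathbf q.\end{aligned}\tag{2}$$

For costs $\mathbf d$, the residual network has an arc $(i,j)$ of cost $d_{ij}$ if $x^0_{ij}<u_{ij}$, and an arc $(j,i)$ of cost $-d_{ij}$ if $x^0_{ij}>0$. An arc satisfying both conditions is called *free*. Let $f$ be the number of free arcs, and let $B$ be the largest value of $p_{ij}+q_{ij}$ on them.

**Lemma 2.1** (Ahuja, Magnanti, & Orlin, 1993). *The following are equivalent: $\mathbf x^0$ is optimal for $\mathbf d$; the residual network has no negative cycle; there are potentials $\pi$ with $\pi_i-\pi_j\le d_{ij}$ whenever $x^0_{ij}<u_{ij}$ and $\pi_i-\pi_j\ge d_{ij}$ whenever $x^0_{ij}>0$.*

**Definition 2.2.** An *oblivious algorithm* receives all data of (2) except $\mathbf c$. In a *trial*, it submits a vector $\mathbf y$ with $-\mathbf p\le\mathbf y\le\mathbf q$. If $\mathbf x^0$ is optimal for $\mathbf c+\mathbf y$, the trial *succeeds*. Otherwise an oracle returns the arcs of some simple negative cycle. The algorithm has *resolution* $k$ if all its trials are multiples of $1/k$. For every valid oracle, it must output an optimal solution of (2), not necessarily integer, or correctly report infeasibility. A randomized algorithm may err with probability $1/3$.

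The algorithm of Y. Jiang et al. (2010) accesses the costs only through such trials, and has resolution 1.

Fix $\theta\in\{0\}\cup\{w_{ij}:(i,j)\in A\}$. Obtain $\mathbf p^\theta,\mathbf q^\theta$ from $\mathbf p,\mathbf q$ by setting both bounds to zero on the arcs with $w_{ij}>\theta$. On the arcs that are not free, put $y_{ij}=q^\theta_{ij}$ if $x^0_{ij}=0$ and $y_{ij}=-p^\theta_{ij}$ otherwise. A trial is then given by a vector $y\in\mathbb R^f$ in the box $\Omega_\theta=\prod_{(i,j)\text{ free}}[-p^\theta_{ij},q^\theta_{ij}]$. Let $P_\theta\subseteq\Omega_\theta$ be the set of successful vectors.

**Lemma 2.3.** *(a) Problem (2) has a solution of value at most $\theta$ if and only if $P_\theta$ contains an integer point.*

*(b) A failed trial $y\in\Omega_\theta$ yields a vector $a\in\{0,\pm1\}^f$ with $a\cdot z>a\cdot y$ for all $z\in P_\theta$.*

**Proof.** Any point of $P_\theta$ gives a solution of value at most $\theta$. Conversely, the potentials of such a solution satisfy $\pi_i-\pi_j\le c_{ij}+q^\theta_{ij}$ when $x^0_{ij}<u_{ij}$ and $\pi_i-\pi_j\ge c_{ij}-p^\theta_{ij}$ when $x^0_{ij}>0$. Rounding all potentials down preserves these inequalities. The values $\pi_i-\pi_j-c_{ij}$ on the free arcs then form an integer point of $P_\theta$.

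For (b), let $a$ be the signed incidence vector of the returned cycle on the free arcs. This cycle is negative under $y$ and nonnegative under $z$. ∎

A *test* for $\theta$ is a procedure that either makes a successful trial in $\Omega_\theta$ or establishes that $P_\theta$ has no integer point. By binary search, $\lceil\log(m+2)\rceil$ tests solve (2). If $f=0$, a test is a single trial, so we assume $f\ge1$.

## 3. Counter examples

In this section, one network is used to prove both lower bounds.

**Example 3.1.** The nodes are $s_0,\dots,s_f$ and $t_i,t_i'$ for $1\le i\le f$. The arcs

$$(s_{i-1},t_i),\quad(s_{i-1},t'_i),\quad(t_i,s_i),\quad(t'_i,s_i)\quad(1\le i\le f)\qquad\text{and}\qquad(s_f,s_0)$$

have capacity 1, flow 0 and $p=q=0$. Each arc $(t_i,t_i')$ has capacity 2, flow 1, $p=0$ and $q=1$. The supplies are those of this flow, and all penalties are 1. A trial is a vector $y\in[0,1]^f$.

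Apart from two-arc cycles of cost zero, every simple residual cycle runs once through $s_0,\dots,s_f$. It uses each $(t_i,t_i')$ forwards, backwards or not at all. For every $a\in\{0,\pm1\}^f$, fix a cycle $C_a$ with this pattern. We use two kinds of hidden costs, in which all unmentioned costs are zero.

- In the instance $I_z$, where $z\in\{0,1\}^f$, the arc $(t_i,t'_i)$ costs $-z_i$. Then $C_a$ costs $a\cdot(y-z)$, so $y=z$ is the only successful trial.
- In the instance $I_\infty$, the arc $(s_f,s_0)$ costs $-(f+1)$. Then every $C_a$ is negative in every trial, so (2) is infeasible.

Any rule $y\mapsto C_{a(y)}$ is thus a valid oracle for $I_\infty$. On $I_z$, let the oracle follow the same rule whenever its answer is valid. With the same random bits, the two runs agree until a trial has $a(y)\cdot(y-z)\ge0$. The algorithm reports infeasibility with probability at least $2/3$ on $I_\infty$ and at most $1/3$ on $I_z$. Hence, for every rule and every $z$,

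$$\Pr\big[\text{the run on }I_\infty\text{ makes a trial with }a(y)\cdot(y-z)\ge0\big]\ge\tfrac13.\tag{3}$$

**Theorem 3.2.** *On Example 3.1, every oblivious algorithm of resolution $k$, even a randomized one, needs at least $\frac13\mathrm e^{\lfloor f/(\mathrm ek)\rfloor}$ trials in the worst case. For $k=1$, it needs $2^f/3$ trials, and $2^f$ if it is deterministic. The bounds for $k=1$ hold even if the oracle must return a most negative cycle.*

**Proof.** Let $\tau=\lfloor f/(\mathrm ek)\rfloor$, and choose $z$ uniformly among the 0–1 vectors with $\tau$ ones. We define a rule that does not depend on $z$.

If $\sum_i y_i>\tau$, put $a(y)=(-1,\dots,-1)$. Then $a(y)\cdot(y-z)<0$ for all these $z$.

Otherwise the support $U$ of $y$ has at most $k\tau$ elements, and we let $a(y)$ be the indicator vector of the complement of $U$. Now $a(y)\cdot(y-z)\ge0$ only if the support of $z$ lies in $U$. This has probability at most $(k\tau/f)^\tau\le \mathrm e^{-\tau}$.

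The run on $I_\infty$ is independent of $z$. If it has at most $T$ trials, (3) gives $T\mathrm e^{-\tau}\ge1/3$.

For $k=1$, choose $z$ uniformly in $\{0,1\}^f$ and put $a_i(y)=1-2y_i$. Then $a(y)\cdot(y-z)=-\|y-z\|_1$, and $C_{a(y)}$ is a cycle of least cost in both instances. The answer is invalid only for $z=y$, so $T2^{-f}\ge1/3$. A deterministic algorithm must try every $z$ before it can report infeasibility. ∎

The bound for $k=1$ is a network version of an argument of Basu and Oertel (2017). Bitz, Griffith, and He (2020) used sparse 0–1 vectors in a similar way for zero-sum problems.

For the running time, we use the following result. It goes back to Ajtai (1996) and Micciancio and Regev (2007), and is quoted in the form of Peikert (2016, Theorem 4.1.2).

**Lemma 3.3.** *Let $f$ be polynomial in $n$, let $\beta>0$, and let $Q\ge\beta\, n^{O(1)}$ be sufficiently large. Suppose that, for a uniformly random $Y\in\mathbb Z_Q^{n\times f}$, a randomized polynomial time algorithm finds with non-negligible probability a nonzero $v\in\mathbb Z^f$ with $Yv\equiv0\pmod Q$ and $\|v\|_2\le\beta$. Then the shortest independent vectors problem (SIVP) and the decision version of the shortest vector problem (GapSVP) can be approximated within $\beta\, n^{O(1)}$, on all $n$-dimensional lattices, in randomized polynomial time.*

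**Lemma 3.4.** *Suppose that a polynomial time oblivious algorithm has resolution at most $k$ on Example 3.1. Given $R\in\{0,1\}^{r\times f}$ with $(f+1)^r\le2^f/12$, one can find in polynomial time, with probability at least $1/4$, a nonzero $v\in\mathbb Z^f$ with $Rv=0$ and $\|v\|_\infty\le k$.*

**Proof.** Choose $z\in\{0,1\}^f$ uniformly, and run the algorithm on $I_\infty$ with the following rule. If $Ry\ne Rz$, take the first row of $R$ on which they differ, and sign it so that $a(y)\cdot(y-z)<0$. If $Ry=Rz$, put $a(y)=0$.

By (3), a trial with $Ry=Rz$ occurs with probability at least $1/3$. The first such $y$ depends only on the random bits and on $Rz$, which takes at most $(f+1)^r$ values. It therefore equals $z$ with probability at most $(f+1)^r2^{-f}\le1/12$. Output $v=k'(y-z)$, where $k'\le k$ is the least common denominator of $y$. ∎

**Theorem 3.5.** *Let $0<\alpha<1/2$. If a randomized polynomial time oblivious algorithm has resolution at most $2^{f^\alpha}$, then SIVP and GapSVP can be approximated within $2^{n^{2\alpha}}n^{O(1)}$ in randomized polynomial time. If its resolution is polynomial in $f$, the factor is polynomial in $n$.*

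**Proof.** Put $f=n^2$, let $k$ be the assumed bound on the resolution, and put $\beta=nk$. Choose $Q=\beta\, n^{O(1)}$ as in Lemma 3.3. Split each row of $Y$ into the $\lceil\log Q\rceil$ rows formed by its binary digits. This gives a 0–1 matrix $R$ with $r=O(n^{1+2\alpha})$ rows, so $r\log(f+1)=o(f)$. For large $n$, Lemma 3.4 finds $v\ne0$ with $Rv=0$ and $\|v\|_2\le nk$. Since $Rv=0$ implies $Yv\equiv0\pmod Q$, Lemma 3.3 applies. ∎

We know of no polynomial time algorithm for these lattice problems with a factor $2^{n^\gamma}$, $\gamma<1$.

## 4. An algorithm with few trials

A *half-space* is a set $\{x:a\cdot x\le\gamma\}$, where $a=0$ is allowed. The *depth* of a point with respect to a finitely supported measure is the least mass of a half-space containing the point. The points of depth at least $\delta$ form a convex set.

Let $\delta_k$ be the largest number such that every finitely supported probability measure on $\mathbb Z^f$ has a point of $\frac1k\mathbb Z^f$ of depth at least $\delta_k$. It is known that $\delta_1=2^{-f}$ (Doignon, 1973; Basu & Oertel, 2017). We bound $\delta_k$ for all $k$.

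We first treat large $k$ by a standard use of the flatness theorem (Kannan & Lovász, 1988). This theorem gives a constant $c_0\ge1$ such that every nonempty compact convex set in $\mathbb R^d$ without integer points has width at most $c_0d^2$ in some nonzero integer direction.

**Lemma 4.1.** *If $k>c_0f^2$, then $\delta_k\ge(f+1)^{-2}$.*

**Proof.** Fix $\delta>0$. We show by induction on $d\le f$ that a finitely supported measure $\mu$ on $\mathbb Z^d$ of mass at least $(d+1)^2\delta$ has a point of $\frac1k\mathbb Z^d$ of depth at least $\delta$. The case $d=0$ is trivial.

The set $D$ of points of depth at least $\delta$ is the intersection of the convex hulls of those subsets of the support that omit mass less than $\delta$. Any $d+1$ of these hulls meet. Any $d$ of them have a common point in any given half-space of mass at least $d\delta$. By Helly's theorem, $D$ is nonempty and meets every such half-space.

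Suppose that $D$ misses $\frac1k\mathbb Z^d$. Then there is a nonzero integer vector $h$ such that $\{h\cdot x:x\in D\}$ is an interval of length less than 1. The support points with $h\cdot x$ above this interval lie in a half-space missing $D$, and so do those below it. Each group has mass less than $d\delta$. The remaining mass exceeds $d^2\delta$ and lies on one lattice hyperplane. Apply the induction hypothesis there. ∎

The next lemma passes from a fine grid to a coarse one. Counting coincidences of sums with Hölder's inequality is an idea from additive number theory (Ruzsa, 1993). Here it is applied to sums restricted to a residue class.

**Lemma 4.2.** *Let $k\ge1$ and $L,M\ge2$ be integers. Put $\Gamma=M^2L^{1/M}$ and $\Delta=\Gamma^{2f/(k+1)}$. Then*

$$\delta_k\ \ge\ \frac{\delta_L^2}{(Mk)^2\Delta}.\tag{4}$$

**Proof.** Let $\nu$ be a finitely supported probability measure on $\mathbb Z^f$, and let $S_j$ be the sum of $j$ independent samples from it. On the group $G=\mathbb Z^f/ML\mathbb Z^f$, define

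$$\|g\|=\Big(\frac1{|G|}\sum_\chi|\hat g(\chi)|^{2M}\Big)^{1/(2M)}=\Big(\sum_{s\in G}g^{*M}(s)^2\Big)^{1/(2M)}$$

for real functions $g$. Here $\hat g$ is the Fourier transform and $g^{*M}$ is the $M$-fold convolution. This is a translation invariant norm.

For $\sigma\in\mathbb Z^f$, let $g_{j,\sigma}(s)=\Pr[S_j\equiv s \bmod ML]$ if $s\equiv\sigma \pmod M$, and $g_{j,\sigma}(s)=0$ otherwise. Put $\eta_j=\max_\sigma\|g_{j,\sigma}\|$. Then $\eta_0=1$. Since

$$g_{j,\sigma}(s)=\sum_z\nu(z)\,g_{j-1,\sigma-z}(s-z),$$

we have $\eta_j\le\eta_{j-1}$.

Some $g_{k,\sigma}$ has total mass at least $M^{-f}$. Its $M$-fold convolution is supported on the $L^f$ elements of $G$ that are divisible by $M$. The Cauchy–Schwarz inequality gives $\eta_k^{2M}\ge M^{-2fM}L^{-f}$, that is, $\eta_k^2\ge\Gamma^{-f}$. Call $j\in\{1,\dots,k\}$ *bad* if $\eta_{j-1}^2>\Delta\eta_j^2$. It follows that fewer than $(k+1)/2$ indices are bad.

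Let $j\in\{1,\dots,k\}$ be an index that is not bad. We construct a point $y_j\in\frac1j\mathbb Z^f$ whose depth is at least the right side of (4).

Choose $\sigma$ attaining $\eta_j$, and sample an $M\times j$ array $(z_{il})$ independently from $\nu$. For $s\in G$, let $\mathcal E_s$ be the event that every row sum is congruent to $\sigma$ modulo $M$ and the total $T$ is congruent to $s$ modulo $ML$. Put

$$h(s)=\Pr[\mathcal E_s],\qquad h_z(s)=\Pr[\mathcal E_s\mid z_{11}=z].$$

Then $h=g_{j,\sigma}^{*M}$, and $h_z$ is a translate of $g_{j-1,\sigma-z}*g_{j,\sigma}^{*(M-1)}$. By Parseval's identity and Hölder's inequality,

$$\sum_s h_z(s)^2\le\eta_{j-1}^2\,\eta_j^{2M-2}\le\Delta\sum_sh(s)^2 .$$

Average over $z$. We obtain an $s$ with $h(s)>0$ and $\sum_z\nu(z)h_z(s)^2\le\Delta h(s)^2$. For every half-space $\mathcal H$, the Cauchy–Schwarz inequality now gives

$$\Pr[z_{11}\in\mathcal H\mid\mathcal E_s]=\sum_{z\in\mathcal H}\nu(z)\frac{h_z(s)}{h(s)}\le\sqrt{\Delta\,\nu(\mathcal H)}.$$

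By symmetry, the same holds for every entry of the array. If the average $T/(Mj)$ lies in $\mathcal H$, then some entry does. Hence

$$\Pr[T/(Mj)\in\mathcal H\mid\mathcal E_s]\le Mk\sqrt{\Delta\,\nu(\mathcal H)}.\tag{5}$$

On $\mathcal E_s$, we have $T=M(\bar s+L\xi)$ for a fixed $\bar s\in\mathbb Z^f$ and a random $\xi\in\mathbb Z^f$. Choose $v\in\frac1L\mathbb Z^f$ of depth at least $\delta_L$ for the conditional law of $\xi$. Put $y_j=(\bar s+Lv)/j$, which lies in $\frac1j\mathbb Z^f$. For every half-space containing $y_j$, the left side of (5) is at least $\delta_L$. Thus $y_j$ has the required depth.

Finally, fewer than $k+1$ values $j\in\{0,\dots,k\}$ have $j$ or $k-j$ bad. For one of the other values, take $\big(jy_j+(k-j)y_{k-j}\big)/k$, omitting any term of index zero. This point lies in $\frac1k\mathbb Z^f$, and it has the required depth by convexity. ∎

**Theorem 4.3.** *For all $f,k\ge1$,*

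$$1/\delta_k\le(f+1)^{O(1)}(\log 4k)^{O(f/k)},$$

*with absolute implied constants.*

**Proof.** Put $\ell=\log4k$, $k_0=k$ and $k_{i+1}=4k_i^2$. Then $\log 4k_i=2^i\ell$ and $k_i\ge4^ik$. Let $r$ be the first index with $k_r>c_0f^2$.

For each $i<r$, apply Lemma 4.2 to $k_i$ with $L=k_{i+1}$ and $M=M_i=\lceil\log k_{i+1}\rceil\le2^{i+1}\ell$. In this case $\Gamma\le 2M_i^2$. Together with Lemma 4.1, this gives

$$\log\frac1{\delta_k}\le2^{r+1}\log(f+1)+\sum_{i<r}2^{i+1}\log(M_ik_i)+\sum_{i<r}\frac{2^{i+1}f}{4^ik}\log(2M_i^2).$$

The last sum is $O((f/k)\log\ell)$. The other terms are $O(2^r\log(f+1))$, because $k_i\le c_0f^2$ for $i<r$.

If $r\ge1$, then $2^{r-1}\ell\le\log(4c_0f^2)$. For $k\ge\sqrt f$, this gives $2^r=O(1)$. For $k<\sqrt f$, it gives $2^r\log(f+1)=O(\log^2(f+1))=O(f/k)$. ∎

We now run the centerpoint method of Basu and Oertel (2017) on the refined grid.

**Algorithm 1** (A test for $\theta$).

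*Step 1:* Put $X=\Omega_\theta\cap\mathbb Z^f$.

*Step 2:* If $X=\emptyset$, stop: $P_\theta$ has no integer point. Otherwise choose $y\in\frac1k\mathbb Z^f$ of maximum depth for the uniform measure on $X$.

*Step 3:* Try $y$, and stop if the trial succeeds. Otherwise take $a$ from Lemma 2.3(b), delete from $X$ all $z$ with $a\cdot z\le a\cdot y$, and go to Step 2.

**Theorem 4.4.** *For every $k\ge1$, problem (2) is solved by a deterministic oblivious algorithm of resolution $k$ with at most*

$$\log(m+2)\,\log(B+2)\,(f+1)^{O(1)}\,(\log4k)^{O(f/k)}$$

*trials.*

**Proof.** The point $y$ has positive depth, so it lies in the convex hull of $X$ and hence in $\Omega_\theta$. No point of $P_\theta$ is ever deleted. Each failed trial deletes at least a fraction $\delta_k$ of $X$, and initially $|X|\le(B+1)^f$. A test therefore makes at most $1+f\ln(B+1)/\delta_k$ trials. Apply Theorem 4.3 and binary search on $\theta$. ∎

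Algorithm 1 does not run in polynomial time. Theorem 3.5 indicates that this is unavoidable at polynomial resolutions.

## 5. A polynomial time algorithm

In this section, the ellipsoid method is combined with lattice reduction, following Lenstra (1983), Grötschel et al. (1988) and H. Jiang (2022). The usual guarantee for reduced bases would give resolution $2^{O(f)}$. We improve on it by keeping the determinant of the current lattice small. That lattice reduction performs better on integer lattices of small determinant is familiar from cryptanalysis (Micciancio & Regev, 2009).

For an ellipsoid $E$ with center $g$, let $\|\cdot\|_E$ be the norm with unit ball $E-g$, and put $\omega_E(a)=\max_{x\in E}a\cdot(x-g)$. We use three standard tools.

1. *The shallow-cut ellipsoid method* (Grötschel et al., 1988, Section 3.3). Let $K$ be a closed convex set, possibly empty, inside a known ball in dimension $d$. The method maintains a rational ellipsoid $E\supseteq K$. At each step it needs a nonzero $a$ such that $a\cdot x\ge a\cdot g-\omega_E(a)/(d+1)$ on $K$. Given these vectors, it brings the volume below any $\varepsilon$ in time polynomial in $\log(1/\varepsilon)$ and the size of the data.
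2. *Lattice reduction* (Lenstra, Lenstra, & Lovász, 1982). In polynomial time, the LLL algorithm turns a lattice basis into one whose Gram–Schmidt lengths satisfy $\lambda_{i+1}\ge\lambda_i/\sqrt2$.
3. *Nearest plane rounding* (Babai, 1986). For any point in the span of a basis, one can find in polynomial time a lattice point within distance $\frac12(\sum_i\lambda_i^2)^{1/2}$.

Put

$$\rho=\frac1{4(f+1)^2},\qquad \mu_0=\sqrt{2f\log(1/\rho)}=2\sqrt{f\log(2f+2)}.$$

An *echelon basis* is an integer basis in which each vector has a nonzero coordinate where all earlier vectors vanish. The Hermite normal form, suitably ordered, is one. Determinants are Euclidean.

**Lemma 5.1.** *Let $\Lambda\subseteq\mathbb Z^f$ have rank $d\ge1$ and $\det\Lambda\le\rho^{-(f-d)}$. Suppose that $\|v\|_E\le\|v\|_2/\rho$ on its span. Apply the LLL algorithm, in the norm $\|\cdot\|_E$, to an echelon basis of $\Lambda$. Then either $\lambda_d>2$, or $\lambda_i\le2^{\mu_0}$ for all $i$.*

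**Proof.** Consider $\Phi=\sum_i\max\{0,\log\lambda_i\}$. The Euclidean Gram–Schmidt lengths of an echelon basis are at least 1, and their product is $\det\Lambda$. In the norm $\|\cdot\|_E$, each is at most $1/\rho$ times as large. Hence initially

$$\Phi\le\log\det\Lambda+d\log(1/\rho)\le f\log(1/\rho).$$

Size reduction does not change the $\lambda_i$. A swap replaces $\lambda_i>\lambda_{i+1}$ by two numbers with the same product, both in $[\lambda_{i+1},\lambda_i]$. By convexity of $t\mapsto\max\{0,t\}$, it does not increase $\Phi$.

Suppose that at the end $\lambda_d\le2$ and $\mu=\log\lambda_i\ge2$ for some $i$. We have $\log\lambda_{i+l}\ge\mu-l/2$ for $0\le l\le d-i$, so $d-i\ge2(\mu-1)\ge\mu$. The terms with $0\le l\le\lfloor\mu\rfloor$ each contribute at least $\mu/2$ to $\Phi$. Thus $\mu^2/2\le f\log(1/\rho)$, that is, $\mu\le\mu_0$. Since $\mu_0\ge2$, the lemma follows. ∎

The algorithm maintains an affine lattice $z_0+\Lambda$ that contains all integer points of $P_\theta$. Write $d$ for its rank and $W$ for the linear span of $\Lambda$. Let $K$ be the convex hull of these integer points plus the Euclidean ball of radius $\rho$ in $W$. The set $K$ is not known to the algorithm. "Reject" means to stop and report that $P_\theta$ has no integer point.

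**Algorithm 2** (A test for $\theta$).

*Step 1:* Put $z_0=0$ and $\Lambda=\mathbb Z^f$.

*Step 2:* If $z_0+W$ misses $\Omega_\theta$, reject. If $d=0$, try $z_0$, and reject if the trial fails; in either case stop. Otherwise compute the Hermite normal form of $\Lambda$, and move $z_0$ by a lattice vector close to $\Omega_\theta$. Start the shallow-cut method for $K$ in $z_0+W$, using lattice coordinates.

*Step 3:* Let $E$ be the current ellipsoid, with center $g$. If $E$ does not contain the Euclidean ball of radius $\rho$ around $g$ in $z_0+W$, reject. Reduce the echelon basis in the norm $\|\cdot\|_E$. If $\lambda_d>2$, let $h$ be the linear form on $W$ giving the last coordinate in the reduced basis, and go to Step 6.

*Step 4:* Round $g$ to a point $y\in z_0+\frac1k\Lambda$ by the nearest plane method. If $y\notin\Omega_\theta$, let $a$ be the inward unit normal of a violated bound. Otherwise try $y$; stop if the trial succeeds, and take $a$ from Lemma 2.3(b) if it fails.

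*Step 5:* If $a$ vanishes on $W$, reject. If $\omega_E(a)<1/2$, let $h$ be the restriction of $a$ to $W$, and go to Step 6. Otherwise give $a$ to the shallow-cut method, and go to Step 3.

*Step 6:* The form $h(x-z_0)$ takes at most one integer value on $E$. Replace $z_0+\Lambda$ by the set of its points with this value. Reject if there is no such value or no such point. Otherwise go to Step 2.

**Theorem 5.2.** *For every integer $k\ge(f+1)^2\,4^{\sqrt{f\log(2f+2)}}$, problem (2) is solved by a deterministic oblivious algorithm of resolution $k$. Its running time is polynomial in $\log k$ and the size of the visible data.*

**Proof.** It suffices to show that Algorithm 2 is a polynomial time test. Its trials lie in $\frac1k\mathbb Z^f\cap\Omega_\theta$.

*Rejections.* Those in Step 2 are clearly correct. If $K\ne\emptyset$, then $E$ contains a ball of radius $\rho$, and by symmetry and convexity also the one centered at $g$. Thus the rejection in Step 3 is correct, and afterwards $\|v\|_E\le\|v\|_2/\rho$ on $W$. In both cases of Step 4, we have $a\in\{0,\pm1\}^f$ and $a\cdot z>a\cdot y$ on $P_\theta$. If $a$ vanishes on $W$, no point of $z_0+W$ satisfies this inequality, which justifies the rejection in Step 5.

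*Dimension reduction.* In Step 6, the form $h$ is nonzero, is integer on $\Lambda$, and has $\omega_E(h)<1/2$. When it comes from Step 3, this holds because $\omega_E(h)=1/\lambda_d$. So it takes at most one integer value on $E$, and no integer point of $P_\theta$ is lost. Moreover, its Euclidean norm on $W$ satisfies $\rho\|h\|_2\le\omega_E(h)<1$. Therefore

$$\det(\Lambda\cap\ker h)\le\|h\|_2\det\Lambda\le\det\Lambda/\rho .$$

By induction, $\det\Lambda\le\rho^{-(f-d)}$ holds throughout.

*Validity of the cuts.* Lemma 5.1 applies whenever Step 4 is reached. Since $k\ge(f+1)^22^{\mu_0}$, it gives

$$\|y-g\|_E\le\frac{\sqrt f\,2^{\mu_0}}{2k}\le\frac1{2(f+1)}.$$

Suppose that $\omega_E(a)\ge1/2$. Then $\rho\sqrt f\le\omega_E(a)/(2(f+1))$, and every $x\in K$ satisfies

$$a\cdot x\ \ge\ a\cdot y-\rho\sqrt f\ \ge\ a\cdot g-\frac{\omega_E(a)}{f+1}\ \ge\ a\cdot g-\frac{\omega_E(a)}{d+1}.$$

Thus $a$ is a valid shallow cut.

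*Running time.* The Hermite normal form of $\Lambda$ has size polynomial in $f$ and $\log\det\Lambda$. The point $z_0$ is chosen within the sum of the lengths of its basis vectors from $\Omega_\theta$. So every run of the shallow-cut method starts from data of size polynomial in $f$ and $\log(B+2)$. After polynomially many cuts, the volume of $E$ would be below that of a ball of radius $\rho$, and Step 3 would reject. There are at most $f$ runs, because Step 6 lowers $d$. ∎

## 6. Conclusion

For integer data, problem (2) can be solved efficiently by inspecting negative cycles alone, but only with trial modifications much finer than the solution requires. Polynomially many trials become possible at $k=f^{1+o(1)}$. Polynomial time becomes possible at $\log k=f^{1/2+o(1)}$, where the lower bound is conditional on the hardness of lattice problems.

It is essential that the cost of the returned cycle is hidden. If it were revealed, $m+1$ integer trials would suffice. The algorithm would know the cost of every cycle whose incidence vector lies in the span of those already returned. It could try a best integer modification that makes all these cycles nonnegative, and report infeasibility if there is none. By Lemma 2.3(a), a successful trial is then optimal, and every failure enlarges the span.

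Two questions remain open. The exponents in Theorems 3.2 and 4.4 differ by a factor of order $\log\log 4k$. Also, for $k\ge2$ our lower bounds let the oracle choose any negative cycle, and we do not know whether they persist when it must return a most negative one.

## References

Ahuja, R. K., Magnanti, T. L., & Orlin, J. B. (1993). *Network flows: Theory, algorithms, and applications*. Prentice Hall.

Ajtai, M. (1996). Generating hard instances of lattice problems. In *Proceedings of STOC* (pp. 99–108).

Babai, L. (1986). On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica, 6*, 1–13.

Basu, A., & Oertel, T. (2017). Centerpoints: A link between optimization and convex geometry. *SIAM Journal on Optimization, 27*, 866–889.

Bei, X., Chen, N., & Zhang, S. (2013). On the complexity of trial and error. In *Proceedings of STOC*. arXiv:1205.1183.

Bhaskar, U., Ligett, K., Schulman, L. J., & Swamy, C. (2014). Achieving target equilibria in network routing games without knowing the latency functions. In *Proceedings of FOCS*. arXiv:1408.1429.

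Bitz, J., Griffith, S., & He, X. (2020). Exponential lower bounds on the generalized Erdős–Ginzburg–Ziv constant. *Discrete Mathematics, 343*.

Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry, 3*, 71–85.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric algorithms and combinatorial optimization*. Springer.

Jiang, H. (2022). Minimizing convex functions with rational minimizers. *Journal of the ACM, 70*. arXiv:2007.01445.

Jiang, Y., Liu, L., Wu, B., & Yao, E. (2010). Inverse minimum cost flow problems under the weighted Hamming distance. *European Journal of Operational Research, 207*, 50–54.

Kannan, R., & Lovász, L. (1988). Covering minima and lattice-point-free convex bodies. *Annals of Mathematics, 128*, 577–602.

Lenstra, A. K., Lenstra, H. W., & Lovász, L. (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen, 261*, 515–534.

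Lenstra, H. W. (1983). Integer programming with a fixed number of variables. *Mathematics of Operations Research, 8*, 538–548.

Micciancio, D., & Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing, 37*, 267–302.

Micciancio, D., & Regev, O. (2009). Lattice-based cryptography. In *Post-quantum cryptography* (pp. 147–191). Springer.

Peikert, C. (2016). A decade of lattice cryptography. *Foundations and Trends in Theoretical Computer Science, 10*, 283–424.

Roth, A., Ullman, J., & Wu, Z. S. (2016). Watch and learn: Optimizing from revealed preferences feedback. In *Proceedings of STOC*. arXiv:1504.01033.

Ruzsa, I. Z. (1993). Solving a linear equation in a set of integers I. *Acta Arithmetica, 65*, 259–282.

Tayyebi, J., & Aman, M. (2014). Note on "Inverse minimum cost flow problems under the weighted Hamming distance". *European Journal of Operational Research, 234*, 916–920.
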